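# Algorithms for Chance Constrained Linear Assignment at Arbitrarily High Confidence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the assignment of $n$ robots to $n$ tasks with independent random payoffs. The aim is to maximize the total payoff that is reached except with a prescribed probability $\alpha$. Yang and Chakraborty solve this problem for Gaussian payoffs, without a polynomial bound on the running time. For general distributions, known approximation schemes lose an additive $\varepsilon$ in probability, which exceeds the allowed risk when $\alpha<\varepsilon$. We give a randomized approximation scheme that works for every $\alpha$ and for arbitrary nonnegative payoffs with explicitly listed finite supports. Its output always satisfies the chance constraint. With high probability, its value is at least $1-\varepsilon$ times the optimum for risk $(1-\varepsilon)\alpha$. It runs in time $L^{O(\varepsilon^{-12})}$ on inputs of length $L$, which is polynomial in $\log(1/\alpha)$ for fixed $\varepsilon$. Under standard complexity assumptions, neither relaxation can be dropped and the exponent must grow polynomially in $1/\varepsilon$. For Gaussian payoffs with integer variances in $[1,W]$ and $\alpha<1/2$, we also find, deterministically, an exactly optimal assignment for some risk $\alpha'\in[(1-\varepsilon)\alpha,\alpha]$. This takes $O(\sqrt{\ln(1/\alpha)/\varepsilon}\,\log^{5/2}(2nW))$ ordinary assignment problems.**

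## I. Introduction

Dividing tasks among the members of a robot team is a basic step in applications such as transport, inspection and monitoring. When each robot takes one task and the payoffs are known, this is the linear assignment problem, which can be solved in polynomial time [2]. Often the payoffs are random, and the planner needs a guarantee for a single execution. The chance constrained linear assignment problem (CC-LAP) expresses this need: *given a risk $\alpha$, find an assignment and the largest $y$ such that the total payoff falls below $y$ with probability at most $\alpha$.* We denote the optimal value by $y^*(\alpha)$. Throughout, the payoffs are independent.

Yang and Chakraborty [1], building on [3], [4], solve CC-LAP for Gaussian payoffs through a sequence of risk-averse assignment problems. Their result has two limitations. First, it relies on the total payoff being determined by its mean and variance, which excludes even a robot that earns a fixed reward unless it breaks down. Second, it enumerates extreme points in the variance-mean plane, of which there can be $n^{\Omega(\log n)}$ [5].

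For general nonnegative distributions, the closest results are the approximation schemes of Li and Deshpande [6] and Li and Yuan [7]. They relax the threshold by a factor $1\pm\varepsilon$ and the probability by an *additive* $\varepsilon$. The scheme of [7] takes time $n^{\mathrm{poly}(1/\varepsilon)}$. To control a risk $\alpha$ it needs $\varepsilon<\alpha$, so its exponent grows polynomially in $1/\alpha$.

We show that a small *relative* margin in the risk overcomes both limitations.

1. For nonnegative payoffs with explicitly listed finite supports, a randomized algorithm returns a solution that is feasible for risk $\alpha$ and, with high probability, has value at least $(1-\varepsilon)y^*((1-\varepsilon)\alpha)$. Its running time is polynomial, with an exponent independent of $\alpha$ (Theorem 1). We know of no earlier scheme with this property for general distributions.
2. For Gaussian payoffs with integer variances in $[1,W]$ and $\alpha<1/2$, a deterministic algorithm returns an exact optimum for a risk $\alpha'\in[(1-\varepsilon)\alpha,\alpha]$ of its own choosing. For fixed $\alpha$ and $\varepsilon$, the number of risk-averse problems it solves is polylogarithmic in $nW$ (Theorem 2).
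3. Under standard complexity assumptions, both relaxations in the first result are necessary, and so is an exponent polynomial in $1/\varepsilon$ (Theorems 3 and 4).

The first result is the main one. We split the failure event according to which robots receive large payoffs. On each part, an exponential utility measures the failure probability with small relative error, after a small shift of the threshold. Only $O(1/\varepsilon)$ risk-aversion parameters are needed for all the parts together.

### A. Other Related Work

Kleinberg, Rabani and Tardos [8] use logarithmic moment generating functions for packing problems with small overflow probabilities. Approximation schemes for stochastic knapsack with particular classes of distributions appear in [9], [10]. For mean-risk objectives, Nikolova [4] gives fully polynomial approximation schemes, whose guarantee does not include exact optimality at any risk level. The smoothed bounds in [3], [11] concern exact solutions for randomly perturbed data.

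Several of our tools are known. Separating large from small outcomes is used in [7], [8]. Searching over rounded additive statistics with an exact-weight algorithm is used in [6], [7], [12]. Lemma 1 is Cramér's change of measure [13], applied conditionally. Section IV adapts the divide-and-conquer search for monotone row maxima [14] to approximate maxima.

## II. Formulations of the Assignment Problem with Random Payoffs

### A. Chance Constrained Problem

Each robot-task pair $e$ has a payoff $a_e$. An assignment $J$ is a perfect matching of robots to tasks, with total payoff $P_J=\sum_{e\in J}a_e$. For $0<\alpha<1$, let

$$y^*(\alpha)=\max\{y:\ \mathbb P(P_J<y)\le\alpha\text{ for some assignment }J\}.$$

This is nondecreasing in $\alpha$. For Gaussian payoffs it is the problem of [1] with confidence $p=1-\alpha$.

A *discrete instance* lists, for each $e$, finitely many nonnegative rational values of $a_e$ and their rational probabilities. Its length in bits, including $\alpha$, is $L$.

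### B. Risk-Averse Problem

Maximizing the expected utility $-\mathbb E e^{-\lambda P_J}$ is a linear assignment problem with weights $-\ln\mathbb E e^{-\lambda a_e}$. Following [1], we call it RA-LAP. For Gaussian payoffs, let $\mu_J$ and $v_J$ be the mean and variance of $P_J$. After rescaling, RA-LAP becomes

$$Q(\lambda)=\max_J(\mu_J-\lambda v_J).$$

For general payoffs we need to control several additive objectives at once.

*Fact 1 (Mulmuley, Vazirani and Vazirani [15]):* Given a graph with integer edge weights in $[0,M]$, a randomized algorithm finds a perfect matching of prescribed total weight, if one exists, with probability at least $1/2$. Its running time is polynomial in $M$ and the size of the graph.

The result in [15] is stated for weights $0$ and $1$. The form above follows by subdividing edges. A vector of $D$ weights is handled by encoding it in base $nM+1$, at cost $(nM+1)^{O(D)}$.

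### C. Connection between the Two Formulations

For Gaussian payoffs and $\alpha<1/2$, CC-LAP maximizes $\mu_J-C\sqrt{v_J}$, where $C=\Phi^{-1}(1-\alpha)$ and $\Phi$ is the standard normal distribution function. Put $\beta=C^2/4$ and $z_J=\sqrt{v_J/\beta}$. For every $z>0$,

$$\mu_J-v_J/z-\beta z=\mu_J-C\sqrt{v_J}-\beta z(1-z_J/z)^2. \tag{1}$$

Suppose the variances are positive. Then the maximum over $z$ of

$$G(z,\beta)=Q(1/z)-\beta z$$

is $y^*(\alpha)$, and the maximizers are the numbers $z_J$ for optimal $J$. At a maximizer $z$, every solution of RA-LAP with $\lambda=1/z$ is optimal for CC-LAP.

For general payoffs we have only the inequality $\mathbb P(P_J<y)\le\mathbb E e^{\lambda(y-P_J)}$. It can be loose for every $\lambda\ge0$ when single payoffs are comparable to $y$. The next section treats those payoffs separately.

## III. Algorithm for General Nonnegative Payoffs

We first fix a trial threshold and prove three lemmas about it. We then present the algorithm and search over the threshold.

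### A. Rounding and Patterns

Fix a discrete instance and an integer $k\ge9$. Set

$$\delta=1/k,\qquad \eta=\delta^3,\qquad t=1-6\delta,\qquad d=k^3,\qquad g=d+kd(d+2),$$

$$\alpha_0=(1-6\delta)\alpha,\qquad \zeta=\delta\alpha_0/n,\qquad \Lambda=\lceil nk\ln(1/\zeta)\rceil.$$

Let $y>0$ be a trial threshold. For the analysis, suppose that some assignment $J^*$ satisfies

$$\mathbb P(P_{J^*}<y)\le\alpha_0. \tag{2}$$

Define $X_e$ from $a_e/y$ in three steps:

1. Cap the value at $1$.
2. If the value is at least $\eta$, round it down to a multiple of $\delta\eta$.
3. Independently, with probability $\zeta$, replace the value by $0$.

Write $X_J=\sum_{e\in J}X_e$. Always $X_J\le P_J/y$. If no value in $J$ is replaced, then $X_J\ge(1-\delta)\min(1,P_J/y)$. Hence

$$\mathbb P(X_{J^*}<1-\delta)\le\alpha_0+n\zeta=(1+\delta)\alpha_0. \tag{3}$$

Call a value *small* if it is below $\eta$, and *large* otherwise. There are at most $k^4$ possible large values. For $\lambda\ge0$ and large $x$, define

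$$\phi_e(\lambda)=\mathbb E[e^{-\lambda X_e};\,X_e<\eta],\qquad u_{e,x}(\lambda)=\frac{\mathbb P(X_e=x)}{\phi_e(\lambda)}.$$

The replacement step ensures $\zeta\le\phi_e(\lambda)\le1$.

The *tilted law* of $e$ gives each small value $x$ the probability $e^{-\lambda x}\mathbb P(X_e=x)/\phi_e(\lambda)$. Its mean is $m_e(\lambda)=-(\ln\phi_e)'(\lambda)$ and its variance is $-m_e'(\lambda)$. Since it is supported on $[0,\eta)$,

$$0\le-m_e'(\lambda)\le\eta\,m_e(\lambda)\le\eta^2. \tag{4}$$

A *pattern* $\pi$ of $J$ is a set $A\subseteq J$ together with a large value $x_e$ for each $e\in A$. We identify it with the event that $X_e=x_e$ on $A$ and $X_e$ is small on $J\setminus A$. Put $x(\pi)=\sum_{e\in A}x_e$.

A pattern is *relevant* if $x(\pi)<t$, which implies $|A|\le d$. If $X_J<t$, the pattern that occurs is relevant. Define

$$B_\lambda(J,\pi)=\mathbb E[e^{\lambda(t-X_J)};\pi]
=e^{\lambda(t-x(\pi))}\prod_{e\in J}\phi_e(\lambda)\prod_{e\in A}u_{e,x_e}(\lambda), \tag{5}$$

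$$M_\lambda(J,\pi)=x(\pi)+\sum_{e\in J\setminus A}m_e(\lambda).$$

*Lemma 1:* For every pattern $\pi$ of $J$ and every $\lambda\ge0$,

$$\mathbb P(\pi,\ X_J<t)\le B_\lambda(J,\pi). \tag{6}$$

Suppose also that

$$M_\lambda(J,\pi)\le t+4\delta,\quad\text{and either }\lambda=0\text{ or }M_\lambda(J,\pi)\ge t+\delta. \tag{7}$$

Then

$$(1-\delta)B_\lambda(J,\pi)\le\mathbb P(\pi,\ X_J<1-\delta). \tag{8}$$

*Proof:* Inequality (6) holds because $e^{\lambda(t-X_J)}\ge1$ when $X_J<t$.

For (8), let $\mathbb P_\lambda$ fix the values on $A$ and draw the others independently from their tilted laws. Under $\mathbb P_\lambda$, the total $X_J$ has mean $M=M_\lambda(J,\pi)\le1$. By (4), its variance is at most $\eta M\le\delta^3$. Chebyshev's inequality shows that the event $F=\{|X_J-M|<\delta\}$ has $\mathbb P_\lambda(F)\ge1-\delta$.

On $F$ we have $X_J<t+5\delta=1-\delta$ and $\lambda(X_J-t)\ge0$. Therefore

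$$\mathbb P(\pi,\ X_J<1-\delta)\ge\mathbb P(\pi,F)
=B_\lambda(J,\pi)\,\mathbb E_\lambda[e^{\lambda(X_J-t)};F]\ge(1-\delta)B_\lambda(J,\pi).\qquad\blacksquare$$

### B. Choosing the Risk-Aversion Parameters

Different patterns need different values of $\lambda$. To compare two assignments, we must choose $\lambda$ from information that their patterns share.

Given a set of pairs $H_0\subseteq J$, the *shape* of a pattern of $J$ consists of its restriction to $H_0$ and the multiset of its large values outside $H_0$. Thus the shape forgets which pairs outside $H_0$ receive the large values. It determines $x(\pi)$, and so it determines relevance.

*Lemma 2:* There exist multiples $\lambda_0\le\dots\le\lambda_{k-1}$ of $1/n$ in $[0,\Lambda]$, a set $H_0\subseteq J^*$ with $|H_0|\le k^4$, and an index $i(s)$ for each relevant shape $s$, with the following property. Every pattern of $J^*$ with shape $s$ satisfies (7) at $\lambda=\lambda_{i(s)}$.

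*Proof:* Put $m(\lambda)=\sum_{e\in J^*}m_e(\lambda)$. Since $m_e$ is nonincreasing,

$$\lambda m_e(\lambda)\le\int_0^\lambda m_e(r)\,dr=\ln\frac{\phi_e(0)}{\phi_e(\lambda)}\le\ln(1/\zeta).$$

Thus $m(\Lambda)\le\delta$. Let $\lambda_i$ be the least nonnegative multiple of $1/n$ with $m(\lambda_i)\le1-i\delta$.

By (4), $m$ drops by at most $\eta^2\le\delta$ over a step of length $1/n$. So $\lambda_i>0$ implies $m(\lambda_i)>1-(i+1)\delta$. It follows that

$$0\le m(\lambda_{i-1})-m(\lambda_i)\le2\delta\qquad(1\le i<k). \tag{9}$$

Let $H_0=\{e\in J^*:m_e(\lambda_0)>\delta\eta\}$. Since $m(\lambda_0)\le1$, we have $|H_0|\le k^4$.

Consider a relevant shape $s$. Let $x(s)$ be the sum of its large values, and let $A_0\subseteq H_0$ be the pairs in $H_0$ that it makes large. Put

$$M_i=x(s)+\sum_{e\in J^*\setminus A_0}m_e(\lambda_i).$$

A pattern $\pi$ of $J^*$ with shape $s$ has at most $d$ large pairs outside $H_0$, and each has $m_e(\lambda_i)\le\delta\eta$. Hence

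$$M_i-\delta\le M_{\lambda_i}(J^*,\pi)\le M_i. \tag{10}$$

Let $i=i(s)$ be the least index with $M_i\le t+4\delta$. It exists because $M_{k-1}<t+\delta$. By (10), the first condition in (7) holds. For the second there are two cases.

- If $i\ge1$, then (9) and the monotonicity of each $m_e$ give $M_i>t+2\delta$. By (10), $M_{\lambda_i}(J^*,\pi)>t+\delta$.
- If $i=0$, then $\lambda_0=0$. Indeed, every large value is at least $\eta\ge m_e(\lambda_0)$, so $M_0\ge m(\lambda_0)$. A positive $\lambda_0$ would give $M_0>1-\delta>t+4\delta$. ∎

### C. Comparing Two Assignments

The sum of (5) over the patterns of one shape involves products over distinct pairs. The next lemma controls such sums by additive statistics, once the largest terms are fixed.

*Lemma 3:* Let $E,E^*$ be finite sets with intersection $T$, and let $u_{e,x}\ge0$ be weights. Fix $x_1,\dots,x_r$ with $r\le d$, and define

$$N(E)=\sum_{\substack{e_1,\dots,e_r\in E\\ \text{distinct}}}\ \prod_{l=1}^r u_{e_l,x_l}.$$

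Suppose that for each $x$ there is $\tau_x\ge0$ such that:

1. at least $g$ elements of $T$ have $u_{e,x}\ge\tau_x$;
2. every element of $E^*\setminus T$ has $u_{e,x}\le\tau_x$;
3. $\sum_{e\in E\setminus T}u_{e,x}\le\sum_{e\in E^*\setminus T}u_{e,x}+2\tau_x$.

Then $N(E)\le e^\delta N(E^*)$.

*Proof:* Let $N_l$ be the same sum over tuples of distinct elements whose first $l$ entries lie in $E^*$ and whose other entries lie in $E$. Then $N_0=N(E)$ and $N_r=N(E^*)$.

To compare $N_{l-1}$ with $N_l$, fix every entry except the $l$-th, and write $\tau=\tau_{x_l}$. Let $S$ and $S^*$ be the sums of $u_{e,x_l}$ over the unused elements of $E$ and $E^*$, respectively.

Fewer than $d$ elements are used, so the first condition gives $S^*\ge(g-d)\tau$. The other two conditions give $S\le S^*+(d+2)\tau$. By the choice of $g$, we obtain $S\le(1+\delta/d)S^*$.

Summing over the fixed entries yields $N_{l-1}\le(1+\delta/d)N_l$. Applying this $r\le d$ times proves the lemma. ∎

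### D. The Algorithm

Algorithm 1 tries every choice of the parameters in Lemma 2 and of the largest terms in Lemma 3. It then matches the remaining additive statistics using Fact 1.

**Algorithm 1** List candidates for a threshold $y$

1. If $n<k^4+g$, list all assignments and stop.
2. Carry out Steps 3–5 for every choice of:
   - multiples $\lambda_0,\dots,\lambda_{k-1}$ of $1/n$ in $[0,\Lambda]$;
   - a matching $H$ with at most $k^4+k^5g$ pairs;
   - for each index $i$ and large value $x$, a pair $f\in H$, which defines $\tau_{i,x}=u_{f,x}(\lambda_i)$.
3. For each $i$, give each pair $e\notin H$ a nonnegative integer weight $w_e^i$ within $1$ of $-nk\ln\phi_e(\lambda_i)$.
4. For each $(i,x)$ and each $e\notin H$:
   - if $\tau_{i,x}>0$, give $e$ a nonnegative integer weight $w_e^{i,x}$ within $1$ of $nu_{e,x}(\lambda_i)/\tau_{i,x}$, and delete $e$ if this weight exceeds $n+1$;
   - if $\tau_{i,x}=0$, set $w_e^{i,x}=0$, and delete $e$ if $\mathbb P(X_e=x)>0$.
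5. For every possible vector of weight totals, run the algorithm of Fact 1 $L$ times to seek a completion of $H$ with these totals. List each assignment found.

*Lemma 4:* If (2) holds, then with probability at least $1-2^{-L}$ the list contains an assignment $J$ with $\mathbb P(P_J<ty)\le\alpha$.

*Proof:* If Step 1 applies, $J^*$ is listed. Otherwise take the $\lambda_i$ and $H_0$ from Lemma 2.

For each $(i,x)$, select the $g$ pairs of $J^*\setminus H_0$ with largest $u_{e,x}(\lambda_i)$, and let $\tau_{i,x}$ be the smallest selected value. Let $T$ be the union of the selections, and put $H=H_0\cup T$. Step 2 tries this choice.

Every $e\in J^*\setminus H$ has $u_{e,x}(\lambda_i)\le\tau_{i,x}$, so it is not deleted. With the stated probability, Step 5 therefore finds an assignment $J\supseteq H$ such that $J\setminus H$ and $J^*\setminus H$ have the same weight totals. Each total has rounding error at most $n$. Thus, for all $i$ and $x$,

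$$\prod_{e\in J}\phi_e(\lambda_i)\le e^{2\delta}\prod_{e\in J^*}\phi_e(\lambda_i), \tag{11}$$

$$\sum_{e\in J\setminus H}u_{e,x}(\lambda_i)\le\sum_{e\in J^*\setminus H}u_{e,x}(\lambda_i)+2\tau_{i,x}. \tag{12}$$

Fix a relevant shape $s$, put $\lambda=\lambda_{i(s)}$, and let $x_1,\dots,x_r$ be its large values outside $H_0$. Let $Z(J,s)$ be the sum of $B_\lambda(J,\pi)$ over the patterns of $J$ with shape $s$. By (5),

$$Z(J,s)=c_s\,N(J\setminus H_0)\prod_{e\in J}\phi_e(\lambda).$$

Here $c_s$ collects the exponential factor, the factors $u_{e,x_e}$ on $H_0$, and the correction for permuting equal values. It is the same for $J$ and $J^*$.

Apply Lemma 3 to $J\setminus H_0$ and $J^*\setminus H_0$, treating any common pairs outside $T$ as distinct copies. Its hypotheses follow from the choice of $T$ and from (12). Together with (11), it gives $Z(J,s)\le e^{3\delta}Z(J^*,s)$.

Now sum over relevant shapes. Use (6) for $J$, and use Lemma 2, (8) and (3) for $J^*$. Since distinct patterns are disjoint events,

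$$\mathbb P(P_J<ty)\le\mathbb P(X_J<t)\le\sum_sZ(J,s)\le e^{3\delta}\sum_sZ(J^*,s)
\le e^{3\delta}\frac{1+\delta}{1-\delta}\alpha_0.$$

The last expression is at most $e^{6\delta}(1-6\delta)\alpha\le\alpha$. ∎

**Theorem 1:** *Given a discrete instance with independent nonnegative payoffs, a risk $0<\alpha<1$ and an accuracy $0<\varepsilon<1$, a randomized algorithm running in time $L^{O(\varepsilon^{-12})}$ returns an assignment $J$ and a number $\hat y$. The output always satisfies $\mathbb P(P_J<\hat y)\le\alpha$. With probability at least $1-2^{-L}$,*

$$\hat y\ge(1-\varepsilon)\,y^*((1-\varepsilon)\alpha).$$

*Proof:* Take $k=\lceil8/\varepsilon\rceil$. The number $y^*(\alpha_0)$ is a possible total payoff. If it is positive, it lies between the least positive payoff value and $n$ times the largest. A geometric sequence of $O(kL)$ trial thresholds then contains some $y\in[(1-\delta)y^*(\alpha_0),y^*(\alpha_0)]$, and this $y$ satisfies (2) for an optimal $J^*$.

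Run Algorithm 1 for every trial $y$, and test each candidate $J$ as follows. Cap its payoffs at $y$ and round them down to multiples of $\delta y/n$. Compute the distribution of the resulting total $\tilde P_J$ exactly by convolution. Accept $J$, with value $(1-7\delta)y$, if

$$\mathbb P\big(\tilde P_J<(1-7\delta)y\big)\le\alpha.$$

Return an accepted candidate of largest value. If there is none, return any assignment with $\hat y=0$.

Since $\tilde P_J\le P_J$, the output is always feasible. Since $\tilde P_J\ge\min(P_J,y)-\delta y$, the candidate from Lemma 4 is accepted. With the stated probability,

$$\hat y\ge(1-7\delta)(1-\delta)y^*(\alpha_0)\ge(1-\varepsilon)y^*((1-\varepsilon)\alpha).$$

This inequality also holds when $y^*(\alpha_0)=0$.

For the running time, note that $g=O(k^7)$, so Step 1 lists at most $L^{O(k^7)}$ assignments. If Step 1 does not apply, then $k\le n\le L$, and $\Lambda$ is polynomial in $L$. Step 2 then has $L^{O(k^{12})}$ choices.

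Each retained pair has at most $k+k^5$ weights, all polynomially bounded in $L$. Polynomially many bits of precision suffice to compute them, because $\phi_e\ge\zeta$. Step 5 takes time $L^{O(k^5)}$ per choice, and each test takes polynomial time. ∎

Randomness enters only through Fact 1. The deterministic algorithm for bipartite exact matching announced in [16] would therefore make the scheme deterministic. Our proofs do not depend on it.

## IV. Algorithm for Gaussian Payoffs

Gaussian payoffs can be negative, so Theorem 1 does not cover them. Here the margin in the risk allows an exact solution. We assume integer variances in $[1,W]$. As in [1], we use real arithmetic and count the RA-LAPs solved.

The algorithm shrinks an interval of values of $\ln\beta$ together with an interval containing the corresponding optimal values of $\ln z$. Each evaluation of $G(z,\beta)$ costs one RA-LAP.

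*Lemma 5:* Let $0<\xi\le\theta\le1$ and $h=\sqrt{\xi\theta}/3$. Let $z^*$ maximize $G(\cdot,\beta)$, and let $V$ be a closed interval containing $\ln z^*$. Take a grid in $V$ that includes its endpoints and has spacing at most $h$. Let $\tilde z$ maximize $G(z,\tilde\beta)$ over those $z$ whose logarithms lie on the grid. Then:

- if $\ln(\beta/\tilde\beta)\ge\xi$, we have $\ln z^*\le\ln\tilde z+\theta$;
- if $\ln(\beta/\tilde\beta)\le-\xi$, we have $\ln z^*\ge\ln\tilde z-\theta$.

*Proof:* Choose a grid value $z$ with $0\le\ln(z/z^*)\le h$. By (1),

$$G(z,\beta)\ge G(z^*,\beta)-\beta zh^2\ge G(\tilde z,\beta)-\beta zh^2.$$

Add the inequality $G(\tilde z,\tilde\beta)\ge G(z,\tilde\beta)$. The terms involving $Q$ cancel, and division by $\beta z$ gives

$$(1-\tilde\beta/\beta)(1-\tilde z/z)\le h^2.$$

In both cases $|1-\tilde\beta/\beta|\ge\xi/2$.

In the first case, $\tilde z/z\ge1-2\theta/9$, so $\ln z^*\le\ln z\le\ln\tilde z+\theta$. In the second, $\tilde z/z\le1+2\theta/9$, so $\ln z^*\ge\ln\tilde z-2\theta/9-h$. Since $h\le\theta/3$, the claim follows. ∎

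**Algorithm 2** Search for a risk level and its optimal assignment

1. Set $\ell=\lceil\log_2(4nW)\rceil$, $K=2\ell$, $w=\varepsilon/(3+2\ln(1/\alpha))$ and $\beta_0=\Phi^{-1}(1-\alpha)^2/4$.
2. Let $I=[\ln\beta_0,\ln\beta_0+w]$. Let $V$ be an interval of length $\ell$ containing $(\ln v-b)/2$ for all $v\in[1,nW]$ and $b\in I$.
3. Repeat $K$ times:
   - Set $\xi=|I|/(2K)$ and $\theta=|V|/(2K)$. Let $\ln\tilde\beta$ be the midpoint of $I$, and compute $\tilde z$ as in Lemma 5.
   - If $\ln\tilde z$ is in the lower half of $V$, keep the upper part of $I$ of length $|I|/2-\xi$ and the lower part of $V$ of length $|V|/2+\theta$.
   - Otherwise keep the lower part of $I$ and the upper part of $V$, with those same lengths.
4. Choose any $\beta$ with $\ln\beta\in I$. Find the integer $v\in[1,nW]$ with $\frac12\ln(v/\beta)\in V$.
5. Return $\alpha'=1-\Phi(2\sqrt\beta)$ and a solution of RA-LAP with $\lambda=\sqrt{\beta/v}$.

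**Theorem 2:** *Let the payoffs be independent Gaussians with arbitrary means and integer variances in $[1,W]$. Let $0<\alpha<1/2$ and $0<\varepsilon<1$. Algorithm 2 returns $\alpha'\in[(1-\varepsilon)\alpha,\alpha]$ and an assignment that is exactly optimal for risk $\alpha'$. The number of RA-LAPs it solves is*

$$O\!\left(\sqrt{\ln(1/\alpha)/\varepsilon}\ \log^{5/2}(2nW)\right).$$

*Proof:* We first check the range of $\alpha'$. The standard normal tail bounds

$$\frac{C}{1+C^2}\Phi'(C)\le1-\Phi(C)\le e^{-C^2/2}$$

give $C^2\le2\ln(1/\alpha)$ and $d\ln C/d\ln(1/\alpha)\ge1/(1+C^2)$. Lowering the risk from $\alpha$ to $e^{-\varepsilon}\alpha$ therefore raises $\ln\beta$ by at least $w$. Hence $(1-\varepsilon)\alpha\le\alpha'\le\alpha$.

After $j$ iterations,

$$|I|=w\,2^{-j}(1-1/K)^j,\qquad |V|=\ell\,2^{-j}(1+1/K)^j.$$

In particular $\xi\le\theta\le1/4$ throughout. By Step 2 and Lemma 5, the following invariant holds: whenever $\ln\beta\in I$, every maximizer $z^*$ of $G(\cdot,\beta)$ has $\ln z^*\in V$.

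At the end, $2|V|\le2e\ell4^{-\ell}<1/(nW)$. Logarithms of distinct integers in $[1,nW]$ differ by more than $1/(nW)$. So Step 4 has at most one solution, and by the invariant the variance of an optimal assignment is one. By (1), Step 5 returns an optimal assignment.

An iteration needs at most $|V|/h+2=6K\sqrt{|V|/|I|}+2$ grid points. Since $|V|/|I|\le9\ell/w$, the total is $O(\ell^{5/2}/\sqrt w)$. ∎

## V. Hardness Results

We now show that the relaxations in Theorem 1 are needed. To exclude randomized algorithms, the complexity assumptions are taken in their randomized forms. In both reductions, dummy robots with zero payoff equalize the numbers of robots and tasks.

**Theorem 3:** *For discrete instances with payoffs in $\{0,2,3,5\}$, it is NP-hard to distinguish $y^*(\alpha)\ge5$ from $y^*(\alpha)\le4$. Thus, without a margin in the risk, achieving any approximation ratio above $4/5$ is NP-hard.*

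*Proof:* We reduce from Subset Sum [17], with positive integers $w_1,\dots,w_m$ and a target $0<T\le\sum_iw_i$. Use $m$ active robots and $2m$ tasks. For robot $i$, put $r=w_i$ on task $i$ and $r=0$ on every other task. Set

$$b_0=(T+1)\max_iw_i,\qquad b(r)=b_0-(T+1)r+r^2/2\ge0.$$

The payoff is $0$, $2$ or $3$ with probabilities $q$, $qr$ and $qb(r)$, and is $5$ otherwise. Here $q=1/(2+\max_r(r+b(r)))$, with the maximum taken over the values of $r$ in use.

An assignment determines $r_1,\dots,r_m$, and $S=\sum_i r_i$ ranges over exactly the subset sums. The total payoff is below $5$ when the nonzero outcomes are none, one $2$, one $3$, or two $2$'s. Hence

$$\mathbb P(P_J<5)=q^m\Big(1+\sum_i(r_i+b(r_i))+\sum_{i<j}r_ir_j\Big)
=q^m\Big(1+mb_0-\frac{T^2}2+\frac{(S-T)^2}2\Big).$$

Take $\alpha=q^m(1+mb_0-T^2/2)$. It is positive because $mb_0\ge T^2$. It is below $1$ because the payoff $5$ has positive probability. Then $y^*(\alpha)\ge5$ exactly when some subset sums to $T$. Otherwise integrality gives $y^*(\alpha)\le4$. ∎

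**Theorem 4:** *Given a discrete instance, $y$ and $\varepsilon$, consider the problem of distinguishing $y^*(\alpha/2)\ge y$ from $y^*(\alpha)<(1-\varepsilon)y$. It is NP-hard, and it is W[1]-hard with parameter $1/\varepsilon$. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $f(\varepsilon)L^{o(\varepsilon^{-1/4})}$ for any computable $f$.*

For $\varepsilon\le1/2$, any algorithm with the guarantee of Theorem 1 solves this problem.

*Proof:* Multicolored Clique asks for a clique with one vertex from each of $k$ given classes in a graph on $\{1,\dots,N\}$. It is NP-hard and W[1]-hard, and under ETH it has no $f(k)N^{o(k)}$ algorithm [18].

Create one active robot for each class and one for each pair of classes, $R=k+\binom k2$ in all. The tasks are the vertices and edges. A class robot is eligible for the vertices of its class, and a pair robot for the edges between its two classes. We may assume each has an eligible task. Ineligible tasks pay $0$.

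Eligible choices form a clique exactly when each chosen edge has the chosen vertices as its endpoints. Write each such equality of vertex numbers as two inequalities. This gives $q=2k(k-1)$ conditions $\ell_c\le\ell_c'$, for $1\le c\le q$. The two sides of each condition are determined by the choices of two different robots. Set

$$D=8q,\qquad \theta=2q+3,\qquad \gamma=\theta^{-3N}/(16q^3).$$

An eligible payoff is $D-Y$, where the deficit $Y$ is defined as follows. For each $c$:

- the robot that determines $\ell_c$ has $Y=4q+c$ with probability $\gamma^{4q+c}\theta^{\ell_c}$;
- the robot that determines $\ell_c'$ has $Y=4q-c$ with probability $\gamma^{4q-c}\theta^{-\ell_c'}$.

These $2q$ probabilities sum to less than $1$. Each robot has $Y=0$ with its remaining probability.

Put $y=(R-1)D+1$ and $\alpha=(2q+2)\gamma^D$. If an active robot takes an ineligible task, then $P_J<y$ surely. Otherwise $P_J<y$ exactly when the total deficit is at least $D$.

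Every nonzero deficit lies in $[3q,5q]$. So failure requires either the two events belonging to one condition $c$, or two or three events whose deficits sum to at least $D+1$. The second possibility has probability at most $16q^3\gamma^{D+1}\theta^{3N}=\gamma^D$. The two events of condition $c$ occur together with probability $\gamma^D\theta^{\ell_c-\ell_c'}$, and they cause failure.

A clique therefore gives failure probability at most $(q+1)\gamma^D=\alpha/2$. A violated condition gives failure probability at least $\theta\gamma^D>\alpha$. Thus $y^*(\alpha/2)\ge y$ if a clique exists, and $y^*(\alpha)\le y-1$ otherwise.

Finally, take $\varepsilon=1/(RD)=\Theta(k^{-4})$, so that $y-1<(1-\varepsilon)y$. The instance has length polynomial in $N$ and $k$, which proves all three claims. ∎

## VI. Conclusion

For independent nonnegative payoffs with explicitly listed finite supports, CC-LAP has a randomized approximation scheme with relative error in both the payoff and the risk. Its exponent does not depend on the risk. Under standard assumptions both errors are necessary, and the exponent must grow polynomially in $1/\varepsilon$. Our exponent is too large for practical use, and a gap remains between $\varepsilon^{-12}$ and the lower bound $\varepsilon^{-1/4}$.

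For independent Gaussian payoffs with positive integer variances and risk below $1/2$, a margin in the risk alone permits an exact solution through few risk-averse problems. That algorithm chooses the final risk level within the margin. We do not obtain a polynomial bound for solving the Gaussian problem at exactly the prescribed level.
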